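# Size-Free Mean Convergence of Headings in Continuously Weighted Flocks, with Applications to the JLM, Hemispheric Vicsek and Motsch–Tadmor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider moving agents that repeatedly replace their headings by a distance-weighted, degree-normalized average. Known theorems on stochastic chains show that the headings of $s$ agents converge, but their constants degenerate as $s$ grows. We prove a rate that is uniform over finite and infinite populations. Suppose that the weight function is nonincreasing, has finite range and has a Lipschitz square root, and that the agents start in a fixed bounded region. Then the mean distance between the headings at time $t$ and their limits is $O(t^{-1/2}\log^3t)$. For the worst of $s$ agents, a term $O(\sqrt{\log s\,\log t/t})$ is added. This holds for the noiseless Vicsek model with initial headings in a fixed compact part of an open hemisphere, for the JLM model with initial headings in a fixed interval shorter than $2\pi$, and for the Motsch–Tadmor model with bounded initial velocities. No connectivity or density assumption is made. Hölder weights give a smaller exponent, and the hard cut-off is not covered. The general theorem also admits Gaussian weights and data, for which a continuum Motsch–Tadmor solution shows that the exponent $1/2$ is optimal. The main tool is a displacement bound for random walks on deforming geometric graphs.

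## I. Introduction

Many models of collective motion update the agents' states through a chain of row stochastic matrices with entries

$$
a_{ij}(n)=\frac{f(|X_n(i)-X_n(j)|)}{\sum_{k=1}^s f(|X_n(i)-X_n(k)|)}, \tag{1}
$$

where $X_n(i)$ is the position of agent $i$ and $f$ is nonincreasing. When $f$ has short range, the population may split. The natural question is then whether, and how fast, each state approaches its own limit. Such convergence is called multiple consensus.

For a fixed number of agents, convergence follows from the theory of self-confident chains with reciprocal interactions [1]–[5]. Bolouki and Malhamé [1] applied this theory to (1), with self-confidence constant $1/s$ and asymmetry constant $s$. They closed by asking for rates of multiple consensus and for an extension to large populations. Both constants degenerate in that limit. For exogenous graphs the loss is real: fluctuating degrees can make normalized averaging exponentially slow in $s$ [6], [7].

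In the endogenous models, the states are headings and they move the positions in (1). Examples are the Vicsek model [8], its angle-averaging version due to Jadbabaie, Lin and Morse (JLM) [9], and the Motsch–Tadmor modification [11] of the Cucker–Smale model [10]. Normalization destroys conservation of momentum and monotonicity of kinetic energy. In the first two models, velocity is also a nonlinear function of the averaged state.

For linear velocity averaging with a hard cut-off and hysteresis, Chazelle [12] showed that flight directions settle within $s^{O(s^3)}$ steps. The large-population results in [11], [13]–[15] concern regimes in which the whole population aligns. Chen [16] determines the final clusters of finite expansive flocks on a line.

We show that, with smooth weights, these models reach multiple consensus at the mean rate $t^{-1/2}$, up to logarithms and independently of population size. The restrictions on initial data are those listed in the abstract. We know of no earlier size-free bound for the nonlinear Vicsek and JLM models without connectivity or density assumptions. For the Motsch–Tadmor model with Gaussian weights and data, we show that the exponent is exact.

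The reason behind the result is that a fluctuation of degrees requires relative motion, and the averaging dissipates relative motion. We bound the displacement of a random walk by the deformation that it encounters. We then bound that deformation by the displacement, and the two estimates close.

Several ingredients have earlier sources. Comparing velocity with position divided by time, along paths that run backward through the flock, is Chazelle's idea [12]. Backward random walks were applied to flocking in [22], and their laws are finite-horizon versions of the absolute probability sequences in [5]. Theorem 1 is a time-varying, second-moment relative of the Carne–Varopoulos bound [17], [18]. It uses the forward-backward martingales of Lyons and Zheng [19] (see also [20]) and the principle that entropy production limits currents [21].

Section II sets up the chains and models. Section III proves the general theorems, Section IV applies them to the three models, and Section V lists what remains open.

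### A. Notations

- The agents form a standard probability space $(S,m)$. A population of $s$ agents is a set of size $s$ with the uniform measure.
- $\langle F\rangle=\iint F(i,j)\,m(di)\,m(dj)$.
- $\operatorname{Ent}(p)=\int p\log p\,dm\ge0$ for a probability density $p$.
- The variance of a random vector is $\mathbb E|\xi-\mathbb E\xi|^2$.
- The dimension $d$, an exponent $a\in(0,1]$ and a constant $L\ge1$ are fixed. Every hypothesis below remains true if $L$ is increased.
- $C$ denotes constants depending only on $d$, $a$ and $L$.

## II. Notions and Terminology

### A. Regular Weights

Put $G(r)=e^{-r^2/L}$.

**Definition 1.** A nonincreasing function $f:[0,\infty)\to[0,1]$ with $f(0)=1$ is *regular of order $a$* if, for all $r,x\ge0$,

$$
f(r)\le LG(r),\qquad \sqrt{f(r)}-\sqrt{f(r+x)}\le LG(r)\,x^a. \tag{2}
$$

For finite range, this says that $\sqrt f$ is $a$-Hölder. The weights $(1-r^2)_+^2$ and $e^{-r^2/2}$ have order $1$, and $(1-r)_+$ has order $1/2$. From now on $f$ is regular of order $a$.

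A *configuration* is a map $Y\in L^2(m;\mathbb R^d)$. Its degree and its transition kernel are

$$
D_Y(i)=\int f(|Y(i)-Y(j)|)\,m(dj),\qquad
P_Y(i,dj)=\frac{f(|Y(i)-Y(j)|)}{D_Y(i)}\,m(dj).
$$

By (2), $f\ge1/4$ on $[0,r_0]$, where $r_0=(2L)^{-1/a}$. Partition $\mathbb R^d$ into congruent cubes of diameter $r_0/2$, called *cells*. The next lemma is a version of the covering lemma of Karper, Mellet and Trivisa [23].

**Lemma 1.** *We have $D_Y>0$ almost everywhere. If $\chi(r)=G(r)$ or $\chi(r)=(1+r)^{-2d}$, then*

$$
\sup_{y\in\mathbb R^d}\int\frac{\chi(|Y(i)-y|)}{D_Y(i)}\,m(di)\le C.
$$

*Proof.* The degree of an agent is at least a quarter of the mass in its cell. Each cell therefore contributes at most four times the supremum of $\chi(|\cdot-y|)$ on it. The sum of these suprema is bounded uniformly in $y$. ∎

In particular, one step of $P_Y$ takes bounded densities to bounded densities, and $P_Y$ is a bounded operator on $L^2(m)$.

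### B. Geometric Chains and Strain

**Definition 2.** Let $Y_1,\dots,Y_{N+1}$ be configurations. A *geometric chain* is a Markov chain $Z_0,\dots,Z_N$ on $S$ such that $Z_0$ has a bounded density and step $k$ has a transition kernel

$$
(1+\varepsilon_k(i,j))\,P_{Y_k}(i,dj),\qquad 1/L\le1+\varepsilon_k\le L.
$$

Write $p_k$ for the density of $Z_k$, and put $U_k=Y_k-Y_{k+1}$. The *jump* $\zeta_k$ and the *strain* $\sigma_k$ of step $k$ are defined by

$$
\begin{aligned}
\zeta_k&=Y_k(Z_{k-1})-Y_k(Z_k),\\
\eta_k^2&=\mathbb E\operatorname{Var}\big(U_k(Z_k)\mid Z_{k-1}\big),\\
\sigma_k&=\eta_k^a+\mathbb E|\varepsilon_k(Z_{k-1},Z_k)|.
\end{aligned}
$$

Strain is measured only where the chain goes. The configurations may change arbitrarily elsewhere.

### C. Heading Models

Let $\Theta$ be a closed convex subset of a Euclidean space, and let $F:\Theta\to\mathbb R^d$ give the velocity of each heading. Let $w:\Theta\to[1/L,1]$ be $L$-Lipschitz, and fix a time step $h\in(0,1]$. The associated *heading model* is

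$$
\theta_{n+1}=(1-h)\theta_n+hQ_n\theta_n,\qquad
V_n=F(\theta_n),\qquad X_{n+1}=X_n+hV_{n+1}, \tag{3}
$$

where

$$
Q_n(i,dj)=\frac{w(\theta_n(j))\,P_{X_n}(i,dj)}{\int w(\theta_n(j'))\,P_{X_n}(i,dj')}.
$$

For $s$ agents and $w=1$, the entries of $Q_n$ are given by (1).

**Definition 3.** The model is *admissible* in either of two cases.

1. *Linear case.* $\Theta=\mathbb R^d$ and $F$ is the identity.
2. *Compact case.* $\Theta$ has diameter at most $L$. The map $F$ is $C^2$ near $\Theta$, and $F$, $DF$, $D^2F$ have norms at most $L$ on $\Theta$. For every $\theta\in\Theta$ there is a matrix $B(\theta)$ of norm at most $L$ such that

$$
(\theta'-\theta)\cdot B(\theta)\big(F(\theta')-F(\theta)\big)\ge|\theta'-\theta|^2\qquad\text{for all }\theta'\in\Theta. \tag{4}
$$

In both cases,

$$
L^{-1}|\theta'-\theta|\le|F(\theta')-F(\theta)|\le L|\theta'-\theta|. \tag{5}
$$

## III. Main Theorems

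### A. Displacement Results

**Theorem 1.** *Consider a geometric chain. For $\ell\ge1$, put*

$$
\Gamma=\operatorname{Ent}(p_0)+\ell\Big(1+\sum_{k=1}^N\sigma_k\Big)
+e^{-\ell}\sum_{k=0}^N\big(1+\mathbb E|Y_{k+1}(Z_k)|\big).
$$

*Then $\operatorname{Ent}(p_N)\le C\Gamma$, and for every interval $I\subset\{1,\dots,N\}$,*

$$
\mathbb E\Big|\sum_{k\in I}\zeta_k\Big|^2\le C\ell\,|I|\,\Gamma. \tag{6}
$$

*Proof.* For $1\le k\le N+1$, put

$$
D_k=D_{Y_k},\qquad g_k=p_{k-1}/D_k,\qquad H_k=\mathbb E\log g_k(Z_{k-1}).
$$

Since $D_k\le1$, we have $H_k\ge\operatorname{Ent}(p_{k-1})\ge0$. Apply Jensen's inequality to the logarithm of $(1+|Y_k|)^{-2d}/(D_kp_{k-1})$, evaluated at $Z_{k-1}$. Lemma 1 gives

$$
H_k\le2\operatorname{Ent}(p_{k-1})+C+2d\,\mathbb E\log(1+|Y_k(Z_{k-1})|).
$$

Thus every $H_k$ is finite. The inequality

$$
\log y\le\ell+e^{-\ell}y \tag{7}
$$

shows that $H_1\le C\Gamma$.

Fix $k\le N$. On $S\times S$, use the abbreviations

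$$
\begin{gathered}
r=|Y_k(i)-Y_k(j)|,\qquad f=f(r),\qquad f'=f(|Y_{k+1}(i)-Y_{k+1}(j)|),\\
g=g_k(i),\qquad g'=g_{k+1}(j),\qquad \varphi=gf,\qquad \varphi'=g'f',\qquad \lambda=\log(g/g').
\end{gathered}
$$

Primes here do not denote derivatives. Both $\varphi$ and $\varphi'$ are probability densities. The pair $(Z_{k-1},Z_k)$ has density $(1+\varepsilon_k)\varphi$, and expectations of functions of $(i,j)$ refer to this pair. In particular, $\lambda$ is finite almost surely and $\mathbb E\lambda=H_k-H_{k+1}$.

*Step 1: a lower bound for $\lambda$.* Let

$$
\Xi=\sqrt{g'/g}\;e^{r^2/(2L)}\,(1+|Y_{k+1}(j)|)^{-d}.
$$

By Cauchy–Schwarz and Lemma 1,

$$
\sup_j\int\sqrt{gG(r)}\,m(di)\le C,\qquad
\int\sqrt{g'}\,(1+|Y_{k+1}(j)|)^{-d}\,m(dj)\le C.
$$

Since $f\le LG(r)$, it follows that $\langle\varphi\Xi\rangle\le C$. Also,

$$
\lambda=r^2/L-2\log\Xi-2d\log(1+|Y_{k+1}(j)|).
$$

Applying (7) twice gives

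$$
\lambda\ge r^2/L-(2+2d)\ell-\Psi, \tag{8}
$$

where $\Psi=e^{-\ell}\big(2\Xi+2d(1+|Y_{k+1}(j)|)\big)$. The numbers $\psi_k=\langle\varphi\Psi\rangle$ satisfy $\sum_k\psi_k\le C\Gamma$.

*Step 2: strain controls the change of weights.* Put

$$
\mu=\min(g,g'),\qquad \kappa=\sqrt f\,\big(\sqrt f-\sqrt{f'}\big)_+,\qquad \Delta=|U_k(i)-U_k(j)|.
$$

We claim that

$$
\big\langle\mu\kappa+\mu f\min(\Delta,1)\big\rangle\le C\eta_k^a. \tag{9}
$$

The integrand is at most $2\varphi$, so we may assume $\eta_k\le1$. Let $\bar U=P_{Y_k}U_k$ and

$$
\Delta_1=|U_k(j)-\bar U(i)|,\qquad \Delta_2=|U_k(i)-\bar U(i)|.
$$

Then $\Delta\le\Delta_1+\Delta_2$. The mean minimizes the mean square deviation and $1+\varepsilon_k\ge1/L$, so

$$
\langle\varphi\Delta_1^2\rangle\le L\eta_k^2. \tag{10}
$$

Pairs with $\Delta_1>1$ therefore contribute at most $2L\eta_k^2$ to (9).

Set $\omega=\mu G(r)\mathbf 1_{\{\Delta_1\le1\}}$. The distance between $i$ and $j$ changes by at most $\Delta$ between the two configurations. On the remaining pairs, (2) thus bounds the integrand by

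$$
C\mu\sqrt{fG(r)}\,(\Delta_1^a+\Delta_2^a)
\le C(\varphi\Delta_1^2)^{a/2}\omega^{1-a/2}+C\omega\Delta_2^a.
$$

By Hölder's inequality and (10), it suffices to prove

$$
\langle\omega\rangle\le C,\qquad \langle\omega\Delta_2\rangle\le C\eta_k. \tag{11}
$$

Partition $S$ into classes $\alpha$ according to the two cells that contain $Y_k(i)$ and $\bar U(i)$. Partition it again into classes $\beta$ according to the cells that contain $Y_k(j)$ and $U_k(j)$. Put

$$
\alpha_y=\alpha\cap\{g_k>y\},\qquad \beta_y=\beta\cap\{g_{k+1}>y\}.
$$

The matrix with entries $\sup_{\alpha\times\beta}G(r)\mathbf 1_{\{\Delta_1\le1\}}$ has row and column sums at most $C$. Its $\ell^2$ operator norm is therefore at most $C$. Since $\mu=\int_0^\infty\mathbf 1_{\{g>y\}}\mathbf 1_{\{g'>y\}}\,dy$, every function $z(i)\ge0$ satisfies

$$
\langle\omega z\rangle^2\le C
\left[\int_0^\infty\sum_\alpha\Big(\int_{\alpha_y}z\,dm\Big)^2dy\right]
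\left[\int_0^\infty\sum_\beta m(\beta_y)^2\,dy\right]. \tag{12}
$$

Two agents in one class $\beta$ are within distance $r_0$ in the configuration $Y_{k+1}=Y_k-U_k$. Hence $D_{k+1}\ge m(\beta)/4$ on $\beta$, and the second bracket is at most

$$
\sum_\beta m(\beta)\int_\beta g_{k+1}\,dm\le4.
$$

For $z=1$, the first bracket is at most $4$ in the same way. This proves the first half of (11).

Now take $z=\Delta_2$. Separating means and variances on $\alpha_y$ gives

$$
\Big(\int_{\alpha_y}\Delta_2\,dm\Big)^2
\le m(\alpha_y)\int_{\alpha_y}|U_k-\bar U|^2\,dm
\le2\iint_{\alpha_y\times\alpha_y}\Delta_1^2\,m(di)\,m(dj).
$$

Enlarge the range of $j$ to $\alpha$, use $f\ge1/4$ on $\alpha\times\alpha$, and integrate in $y$. The first bracket in (12) is then at most $8\langle\varphi\Delta_1^2\rangle$. This proves (11), and hence (9).

*Step 3: entropy production.* Let $\bar\lambda=\min(\lambda,2)$. We have $\bar\lambda\ge2(1-\sqrt{g'/g})$ and $0\le f-\kappa\le\sqrt{ff'}$. Splitting $f$ as $(f-\kappa)+\kappa$ gives

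$$
\varphi\bar\lambda\ge2\big(\varphi-\sqrt{\varphi\varphi'}\big)-g\kappa(2-\bar\lambda). \tag{13}
$$

The last term vanishes unless $g\le e^2\mu$. By (8), both $2-\bar\lambda$ and $|\bar\lambda|$ are at most $C\ell+\Psi$. Consequently, (9) gives

$$
\langle g\kappa(2-\bar\lambda)\rangle+|\langle\varepsilon_k\varphi\bar\lambda\rangle|\le C\ell\sigma_k+C\psi_k.
$$

Define

$$
\Pi_k=\big\langle(\sqrt\varphi-\sqrt{\varphi'})^2\big\rangle+\mathbb E(\lambda-2)_+.
$$

We have $\mathbb E\lambda=\langle\varphi\bar\lambda\rangle+\langle\varepsilon_k\varphi\bar\lambda\rangle+\mathbb E(\lambda-2)_+$. Integrating (13) therefore yields

$$
H_k-H_{k+1}\ge\Pi_k-C\ell\sigma_k-C\psi_k.
$$

Summing over $k$, we obtain

$$
H_{N+1}+\sum_k\Pi_k\le C\Gamma. \tag{14}
$$

This proves the entropy bound.

*Step 4: displacement.* Put $\rho^2=2L((2+2d)\ell+2)$. If $r>\rho$, then (8) gives $r^2/(2L)\le(\lambda-2)_++\Psi$. Thus

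$$
\sum_k\mathbb E\big[|\zeta_k|^2;\,|\zeta_k|>\rho\big]\le C\Gamma. \tag{15}
$$

Separating the pairs with $\lambda>3$ and applying (9) to the others, we also get

$$
\mathbb E\min(\Delta,1)\le\Pi_k+C\sigma_k. \tag{16}
$$

Let $\pi$ be the projection onto the ball of radius $\rho$ about the origin. It is odd and $1$-Lipschitz. Put

$$
\xi_k=\pi(\zeta_k),\qquad b_k^+=\mathbb E[\xi_k\mid Z_{k-1}],\qquad b_k^-=\mathbb E[\xi_k\mid Z_k].
$$

By (15) and Cauchy–Schwarz, it suffices to prove (6) with $\xi_k$ in place of $\zeta_k$.

For $k<N$, the pairs $(Z_{k-1},Z_k)$ and $(Z_{k+1},Z_k)$ have densities

$$
\hat\varphi=(1+\varepsilon_k(i,j))\varphi,\qquad \hat\varphi'=(1+\varepsilon_{k+1}(j,i))\varphi'.
$$

Both have $j$-marginal $p_k$. With $\pi_k=\pi(Y_k(i)-Y_k(j))$, oddness gives

$$
p_k(j)\,(b_k^-+b_{k+1}^+)(j)
=\int\hat\varphi\,(\pi_k-\pi_{k+1})\,m(di)+\int(\hat\varphi-\hat\varphi')\,\pi_{k+1}\,m(di).
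$$

Here $|\pi_k-\pi_{k+1}|^2\le4\rho^2\min(\Delta,1)$. Applying Cauchy–Schwarz to each integral, we find

$$
\begin{aligned}
\mathbb E|b_k^-+b_{k+1}^+|^2
&\le8\rho^2\Big(\mathbb E\min(\Delta,1)+\big\langle(\sqrt{\hat\varphi}-\sqrt{\hat\varphi'})^2\big\rangle\Big)\\
&\le C\rho^2(\Pi_k+\sigma_k+\sigma_{k+1}).
\end{aligned} \tag{17}
$$

The last line uses (16), the bound $(\sqrt{\hat\varphi}-\sqrt\varphi)^2\le|\varepsilon_k|\varphi$, and its analogue for $\varphi'$.

For $I=\{k_0,\dots,k_1\}$, write

$$
2\sum_I\xi_k=\sum_I(\xi_k-b_k^+)+\sum_I(\xi_k-b_k^-)+b_{k_0}^++b_{k_1}^-+\sum_{k=k_0}^{k_1-1}(b_k^-+b_{k+1}^+).
$$

By the Markov property, the first sum on the right consists of martingale differences, and the second of reverse martingale differences. Each has second moment at most $\rho^2|I|$. The two boundary terms have norm at most $\rho$. By (14), (17) and Cauchy–Schwarz, the last sum has second moment at most $C\rho^2|I|\Gamma$. Since $\rho^2\le C\ell$, this proves (6). ∎

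### B. Multiple Consensus Results

**Theorem 2.** *Consider an admissible heading model with a weight that is regular of order $a$. Assume that*

$$
\int\exp\big((|X_0|^2+|\theta_0|^2)/L\big)\,dm\le L. \tag{18}
$$

*Then $\theta_n(i)$ has a limit $\theta_\infty(i)$ for almost every agent $i$. Put $V_\infty=F(\theta_\infty)$ and $\gamma=a/(4-2a)$. For every set $J\subset S$ of positive measure and every $t=nh\ge2$,*

$$
\frac1{m(J)}\int_J\Big(|\theta_n-\theta_\infty|+\Big|\frac{X_n}t-V_\infty\Big|\Big)\,dm
\le C\left(\frac{\log^3t}{t^\gamma}+\sqrt{\frac{\log(1/m(J))\,\log t}{t}}\right). \tag{19}
$$

*The constant does not depend on the population or on $h$.*

For $a=1$ we have $\gamma=1/2$. Taking $J=S$ bounds the mean error. Taking $J=\{i\}$ bounds the error of each of $s$ agents, with $\log(1/m(J))=\log s$. Bounded initial data satisfy (18) with $L$ depending only on their bound.

*Proof.* Fix $J$ and an integer horizon $T\ge1$. Write

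$$
t_n=nh,\quad u_n=2+t_n,\quad u=u_T,\quad \ell=3\log u,\quad x=\log(1/m(J)),\quad W_n=X_n-t_nV_n.
$$

Let $c_0,\dots,c_{T-1}$ be independent Bernoulli variables of mean $h$, called clocks. Independently, draw $Z_T$ from $m(\cdot\mid J)$. For decreasing $n$, draw $Z_n$ from $Q_n(Z_{n+1},\cdot)$ if $c_n=1$, and put $Z_n=Z_{n+1}$ otherwise.

By (3), $M_n=\theta_n(Z_n)$ is a martingale as $n$ decreases. Also by (3),

$$
R_n:=X_n(Z_n)-h\sum_{q=1}^nF(M_q)
=X_0(Z_0)+\sum_{q<n}\big(X_q(Z_{q+1})-X_q(Z_q)\big). \tag{20}
$$

Lemma 1 shows that all $X_n,\theta_n$ lie in $L^2(m)$ and that all $Z_n$ have bounded densities. Hence

$$
A=1+\mathbb E|M_0|^2+\max_{n\le T}\frac{\mathbb E|R_n|^2}{u_n}
$$

is finite. We shall bound $A$ by a sublinear function of itself.

*Step 1: agents fly almost radially.* We claim that

$$
|W_n(Z_n)|\le C\,\mathbb E\big[|R_n|\;\big|\;Z_n\big]. \tag{21}
$$

In this step, all expectations are conditional on $Z_n$. By (20),

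$$
W_n(Z_n)=R_n+h\sum_{q=1}^n\big(F(M_q)-F(M_n)\big). \tag{22}
$$

In the linear case the sum has mean zero, and (21) follows.

In the compact case, apply $B(M_n)$ to (22), take the scalar product with $M_0-M_n$, and take expectations. The left side gives zero. In the term with index $q$, the martingale property lets us replace $M_0$ by $M_q$. Thus (4) gives

$$
h\sum_{q=1}^n\mathbb E|M_q-M_n|^2\le L^2\,\mathbb E|R_n|.
$$

By Taylor's formula, $|\mathbb E(F(M_q)-F(M_n))|\le L\,\mathbb E|M_q-M_n|^2$. Taking the expectation of (22) now proves (21).

*Step 2: headings vary little along the walk.* Put $\delta_n^2=\mathbb E|M_n-M_{n+1}|^2$ and $\bar F_n=n^{-1}\sum_{q=1}^nF(M_q)$. By (21) and (22),

$$
\|\bar F_n-F(M_n)\|_2\le C\sqrt{A/t_n}\qquad(t_n\ge1).
$$

Sum the identity $\bar F_{q+1}-\bar F_q=(F(M_{q+1})-\bar F_{q+1})/q$ over $n\le q<T$. Together with (5), this gives $\|M_n-M_T\|_2\le C\sqrt{A/t_n}$ for $t_n\ge1$. For $t_n<1$, we have $\mathbb E|M_n-M_T|^2\le\mathbb E|M_0|^2\le A$.

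Martingale increments are orthogonal, so $\sum_{q=n}^{T-1}\delta_q^2\le CA/u_n$ for every $n$. Summation by parts yields

$$
\sum_{q<T}u_q\delta_q^2\le CA\ell. \tag{23}
$$

*Step 3: reduction to a geometric chain.* Let $n_1>\dots>n_N$ be the times at which $c_n=1$, and put $n_{N+1}=0$. Given the clocks,

$$
Z^{(0)}=Z_T,\qquad Z^{(k)}=Z_{n_k}\quad(1\le k\le N)
$$

is a geometric chain with configurations $Y_k=X_{n_k}$. Write $\mathbb E^c$ for expectation given the clocks. The quantities $\sigma_k$ and $\Gamma$ of this chain are functions of the clocks, and $\operatorname{Ent}(p_0)=x$.

Let $\nu_n=1+u_n^{-1}\sum_{q<n}c_q$. Each moment of $\nu_n$ is bounded uniformly in $n$ and $h$, even after conditioning on one clock. By (20) and (6),

$$
\mathbb E^c|R_n-R_0|^2\le C\ell\,u_n\nu_n\Gamma.
$$

The entropy inequality $\int p\psi\,dm\le\operatorname{Ent}(p)+\log\int e^\psi dm$, together with (18) and Theorem 1, gives $\mathbb E^c(|R_0|^2+|M_0|^2)\le C\Gamma$. Therefore

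$$
A\le C\ell\max_{n\le T}\mathbb E[\nu_n\Gamma]. \tag{24}
$$

We first bound the last term of $\Gamma$. Put $y_k=1+\mathbb E^c|Y_{k+1}(Z^{(k)})|$. The vectors $Y_{k+1}(Z^{(k)})$ are $X_0(Z_0)$ and the vectors $X_q(Z_{q+1})$ with $c_q=1$. By (20),

$$
X_q(Z_{q+1})=R_{q+1}+h\sum_{l=1}^qF(M_l),
$$

which has second moment at most $Cu^2A$. Since $c_q$ is independent of $Z_{q+1}$, we get $\mathbb E\sum_ky_k^2\le Cu^3A$. Using $\nu_n\le N+1$ and Cauchy–Schwarz,

$$
e^{-\ell}\,\mathbb E\Big[\nu_n\sum_ky_k\Big]
\le u^{-3}\big(\mathbb E(N+1)^3\big)^{1/2}\Big(\mathbb E\sum_ky_k^2\Big)^{1/2}\le C\sqrt A. \tag{25}
$$

*Step 4: the strain is small.* Define

$$
v_q=\begin{cases}
\operatorname{Var}_{Q_q(Z_{q+1},\cdot)}(\theta_q),&c_q=1,\\[2pt]
h\,|Q_q\theta_q-\theta_q|^2(Z_{q+1}),&c_q=0.
\end{cases}
$$

The formula for the variance of a mixture gives $\mathbb Ev_q=\delta_q^2$. Put

$$
\tau_k=t_{n_k}-t_{n_{k+1}},\qquad
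\bar v_k=\mathbb E^c\Big[v_{n_k}+\sum_{n_{k+1}<q<n_k}v_q\Big].
$$

The walk stays on one agent between jumps, so

$$
U_k(Z^{(k)})=h\sum_{n_{k+1}<q\le n_k}F(M_q).
$$

For $n_{k+1}<q<n_k$ we have $|M_{q+1}-M_q|=\sqrt{hv_q}$. Cauchy–Schwarz and (5) give

$$
\mathbb E^c\big|U_k(Z^{(k)})-\tau_kF(M_{n_k})\big|^2\le L^2\tau_k^3\bar v_k.
$$

Given the clocks and $Z^{(k-1)}$, the variance of $F(M_{n_k})$ is at most $L^2v_{n_k}$. Hence $\eta_k^2\le C(1+\tau_k)^3\bar v_k$.

The perturbation $\varepsilon_k$ is the relative deviation of $w(\theta_{n_k})$ from its mean under $P_{Y_k}$. The function $w$ is Lipschitz and bounded below, and $P_{Y_k}\le LQ_{n_k}$. Thus $\mathbb E^c|\varepsilon_k|\le C\min(1,\sqrt{\bar v_k})$. Altogether,

$$
\sigma_k\le C\big((1+\tau_k)^3\bar v_k\big)^{a/2}.
$$

Every index $q$ occurring in $\bar v_k$ satisfies $u_{n_k}\le(1+\tau_k)u_q$, and no index occurs for two values of $k$. Hölder's inequality now gives $\sum_k\sigma_k\le C\Sigma_1^{a/2}\Sigma_2^{1-a/2}$, where

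$$
\Sigma_1=\sum_{q<T}u_q\,\mathbb E^cv_q,\qquad
\Sigma_2=\sum_{k=1}^N(1+\tau_k)^4\,u_{n_k}^{-a/(2-a)}.
$$

By (23), $\mathbb E\Sigma_1\le CA\ell$. Given $c_q=1$, the gap that follows this jump is dominated by $h$ times a geometric variable of parameter $h$. Its moments are bounded uniformly in $h$. Therefore

$$
\mathbb E[\nu_n^2\Sigma_2]\le C\sum_{q<T}h\,u_q^{-a/(2-a)}\le C\ell\,u^{(2-2a)/(2-a)}.
$$

Since $\nu_n^{2/(2-a)}\le\nu_n^2$, a second use of Hölder's inequality yields

$$
\mathbb E\Big[\nu_n\sum_k\sigma_k\Big]\le C\ell\,u^{1-a}A^{a/2}. \tag{26}
$$

*Step 5: conclusion.* Combining (24), (25) and (26), we obtain

$$
A\le C\big(\ell x+\ell^2+\ell\sqrt A+\ell^3u^{1-a}A^{a/2}\big).
$$

Since $A$ is finite and $a\le1$, Young's inequality gives $A\le C(\ell x+\ell^6u^{1-2\gamma})$. By (21) at $n=T$,

$$
\frac1{m(J)}\int_J|W_T|\,dm\le Cu\,\Phi_x(u),\qquad
\Phi_x(u)=\frac{\log^3u}{u^\gamma}+\sqrt{\frac{x\log u}{u}}. \tag{27}
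$$

This holds for every $T$ and every $J$.

By (3),

$$
\frac{X_n}{t_n}-\frac{X_{n+1}}{t_{n+1}}=\frac{h\,W_{n+1}}{t_nt_{n+1}}.
$$

By (27), these increments are absolutely summable in $L^1(m)$. Hence $X_n/t_n$ converges almost everywhere to a limit $V_\infty$. For $t_n\ge2$, the mean of $|X_n/t_n-V_\infty|$ over $J$ is at most $C\Phi_x(t_n)$.

Finally, consider the set on which $|W_n|>2Cu_n\Phi_{2\log n}(u_n)$, with $C$ as in (27). Its measure is less than $n^{-2}$, since otherwise (27) would fail on it. By the Borel–Cantelli lemma, $W_n/t_n\to0$ almost everywhere. Thus $V_n=X_n/t_n-W_n/t_n$ tends to $V_\infty$. Now (5) gives the convergence of $\theta_n$, and (27) completes (19). ∎

A consequence is that the large-population limit and the long-time limit commute, even when the flock fragments.

**Corollary 1.** *Fix an admissible model with a regular weight. Suppose that the laws of $(X_0^k,\theta_0^k)$ are supported in one compact set and converge weakly to the law of $(X_0,\theta_0)$. Then, in the Wasserstein distance $\mathcal W_1$,*

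$$
\lim_{k\to\infty}\ \sup_{0\le n\le\infty}\mathcal W_1\big(\operatorname{law}\theta_n^k,\operatorname{law}\theta_n\big)=0.
$$

*Proof.* Suppose that the joint laws at time $n$ converge weakly and have a common compact support. By equicontinuity, the numerator and denominator of the local average converge locally uniformly as functions of position. The update maps therefore converge locally uniformly on the open set where the limiting denominator is positive. This set has full limiting measure by Lemma 1. Hence the joint laws converge at time $n+1$, again with a common compact support.

Induction handles every bounded time interval. Estimate (19) with $J=S$ handles all later times, uniformly in $k$. ∎

## IV. Relationship to Known Models

### A. JLM Model

The agents move in the plane at unit speed and average their heading angles [9]. With the weights (1),

$$
\theta_{n+1}(i)=\sum_ja_{ij}(n)\theta_n(j),\qquad
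X_{n+1}=X_n+(\cos\theta_{n+1},\sin\theta_{n+1}). \tag{28}
$$

**Corollary 2.** *Let $f$ be regular of order $1$. Suppose that $|X_0(i)|\le R$ and $|\theta_0(i)|\le\pi-\delta$ for all $i$, where $\delta>0$. Then the headings in (28) converge, and for $n\ge2$,*

$$
\begin{aligned}
\frac1s\sum_i|\theta_n(i)-\theta_\infty(i)|&\le K\,\frac{\log^3n}{\sqrt n},\\
\max_i|\theta_n(i)-\theta_\infty(i)|&\le K\,\frac{\log^3n+\sqrt{\log s\,\log n}}{\sqrt n}.
\end{aligned} \tag{29}
$$

*The constant $K$ depends only on $f$, $R$ and $\delta$.*

*Proof.* Take $h=1$, $w=1$, $\Theta=[-\pi+\delta,\pi-\delta]$ and $F=(\cos,\sin)$. We have

$$
\Big(-\sin\frac\theta2,\ \cos\frac\theta2\Big)\cdot\big(F(\theta')-F(\theta)\big)
=2\sin\frac{\theta'-\theta}2\,\cos\frac{\theta'}2.
$$

On $\Theta\times\Theta$, the right side divided by $\theta'-\theta$ is bounded below by a positive constant that depends only on $\delta$. A multiple of the displayed row vector therefore satisfies (4), and Theorem 2 applies. ∎

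Any finite set of headings in $[0,2\pi)$ meets the hypothesis for some $\delta$, after a rotation of the plane.

### B. The Vicsek Model

In the noiseless Vicsek model [8], the velocities are unit vectors in $\mathbb R^d$. With the weights (1),

$$
V_{n+1}(i)=\frac{\sum_ja_{ij}(n)V_n(j)}{\big|\sum_ja_{ij}(n)V_n(j)\big|},\qquad X_{n+1}=X_n+V_{n+1}. \tag{30}
$$

**Corollary 3.** *Let $f$ be regular of order $1$. Suppose that $|X_0(i)|\le R$ and $\mathbf e\cdot V_0(i)\ge\delta>0$ for all $i$, for some unit vector $\mathbf e$. Then the velocities in (30) converge. Both bounds in (29) hold with $V$ in place of $\theta$, and $K$ depends only on $d$, $f$, $R$ and $\delta$.*

*Proof.* Use the coordinate $\theta=V/(\mathbf e\cdot V)-\mathbf e$, which initially lies in the ball

$$
\Theta=\{\theta\in\mathbf e^\perp:1+|\theta|^2\le\delta^{-2}\}.
$$

Put $w(\theta)=(1+|\theta|^2)^{-1/2}$ and $F(\theta)=w(\theta)(\mathbf e+\theta)$. Then $V=F(\theta)$, and (30) becomes

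$$
\theta_{n+1}(i)=\frac{\sum_ja_{ij}(n)\,w(\theta_n(j))\,\theta_n(j)}{\sum_ja_{ij}(n)\,w(\theta_n(j))}.
$$

This is (3) with $h=1$. In particular, $\Theta$ is invariant and the denominator in (30) never vanishes.

The projection of $F$ onto $\mathbf e^\perp$ is the gradient of $\sqrt{1+|\theta|^2}$, whose Hessian is at least $\delta^3$ on $\Theta$. Hence $\delta^{-3}$ times this projection satisfies (4). Apply Theorem 2 and (5). ∎

In both models, weights of order $a<1$ give (19) with exponent $a/(4-2a)$. Theorem 2 also covers a continuum of agents. Under the same support restrictions, Corollary 1 shows that for independent, identically distributed initial states, the final polarization $|s^{-1}\sum_iV_\infty(i)|$ converges almost surely to that of the continuum model.

### C. The Motsch–Tadmor Model

The linear case with $w=1$ is the discretization, with step $h$, of the Motsch–Tadmor system [11]:

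$$
\dot X(i)=V(i),\qquad \dot V(i)=\sum_ja_{ij}\,\big(V(j)-V(i)\big). \tag{31}
$$

Theorem 2 applies to this discretization directly. For finitely many agents and a regular Lipschitz weight, estimate (19) also holds for (31) itself, under (18). Indeed, the scheme converges on bounded time intervals as $h\to0$. Use (19) to compare two times $t<t'$, let $h\to0$, and then let $t'\to\infty$.

The next result shows that, for $a=1$, neither term in (19) can be improved by more than logarithmic factors in $t$.

**Theorem 3.** *Let $f(r)=e^{-r^2/2}$, let $m$ be the standard Gaussian measure on $S=\mathbb R^d$, and fix $h\in(0,1]$. There is $b_0>0$ such that the linear model with $w=1$, $X_0(\xi)=\xi$ and $V_0(\xi)=b_0\xi$ satisfies*

$$
V_n(\xi)=b_n\xi,\qquad b_n\sim(2nh)^{-1/2}.
$$

*Proof.* If $X(\xi)=y\xi$, then $P_X(\xi,\cdot)$ is Gaussian with mean $y^2\xi/(1+y^2)$. Thus $X_n=y_n\xi$ and $V_n=b_n\xi$, where $y_0=1$ and

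$$
b_{n+1}=b_n\Big(1-\frac h{1+y_n^2}\Big),\qquad y_{n+1}=y_n+hb_{n+1}.
$$

The $b_n$ are positive and decreasing, and

$$
b_n-b_{n+1}=\frac{y_{n+1}-y_n}{1-h+y_n^2}. \tag{32}
$$

Let $\mathcal U$ be the set of $b_0>0$ for which $(y_n)$ is bounded. Membership is equivalent to having

$$
b_n\big(1+(y_n+1)^2\big)<1\quad\text{for some }n.
$$

Indeed, boundedness forces $b_n\to0$. Conversely, by (32), the displayed inequality prevents the sequence from ever reaching $y_n+1$. So $\mathcal U$ is open and contains $(0,1/5)$.

Let $\mathcal V$ be the set of $b_0$ for which $b_\infty=\lim b_n>0$. Since $y_{k+1}\le(1+b_0)y_k$, equation (32) gives

$$
b_n-b_\infty\le(1+b_0)\sum_{k\ge n}\Big(\frac1{y_k}-\frac1{y_{k+1}}\Big)\le\frac{1+b_0}{y_n}.
$$

Hence $b_0\in\mathcal V$ exactly when $b_ny_n>1+b_0$ for some $n$. So $\mathcal V$ is open. It contains all large $b_0$, because $b_1y_1\ge hb_0^2/4$.

The two sets are disjoint, and $(0,\infty)$ is connected. Some $b_0$ therefore lies in neither. For this value, $y_n\to\infty$ and $b_n\to0$. Summing (32) gives $b_n\sim1/y_n$. It follows that $y_{n+1}^2-y_n^2\to2h$, which proves the claim. ∎

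These initial data satisfy (18), and $V_\infty=0$. Take $J=\{\xi_1>z\}$ with $z\ge0$. For large $t$, the left side of (19) is at least a constant times $\big(1+\sqrt{\log(1/m(J))}\big)/\sqrt t$.

## V. Concluding Remarks

For continuously weighted flocks in the stated classes, Theorem 2 answers together the questions of [1] on rates of multiple consensus and on large populations. The asymmetry constant, which grows with $s$, is replaced by the strain along a backward random walk. Theorem 1 turns small strain into small displacement, and the flocking dynamics turn small displacement back into small strain.

Three questions remain open here. The first is the hard cut-off $f=\mathbf 1_{[0,1]}$ used in the original Vicsek and JLM papers. An arbitrarily small motion can then switch a link, so (9) fails. The second is the Vicsek model outside a hemisphere. The third is whether the exponent $1/2$ is also optimal for finite-range weights, for bounded data and for the nonlinear models, since Theorem 3 establishes optimality only for a Gaussian continuum in the linear model.
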